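# The Critical Kernel Width for Pointwise Convergence of the Heat Kernel Graph Laplacian over All Samplings of the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals known at $n$ points of the sphere are often filtered with a graph Laplacian with weights $e^{-|x_i-x_j|^2/4t}$. The kernel width $t$ should be small, since it controls both the bias and the number of significant edges. Milani proved that, on equal area samplings with patches of diameter $O(n^{-1/2})$, the associated operator converges to the Laplace–Beltrami operator at each point of $S^2$ when $t=n^\beta$ and $-1/5<\beta<0$.

We determine how far this theorem can go when the sampling may be chosen. The critical width is
$$t_n^*=\frac{\sqrt3}{4\pi}\,\frac{\log n}{n}.$$
For each $\kappa>1$ we build samplings satisfying Milani's hypotheses on which convergence holds at every point, for all $C^2$ signals and all widths $t_n\to0$ with $t_n\ge\kappa t_n^*$. If $\liminf t_n/t_n^*<1$, convergence fails at almost every point, whatever the sampling. The best possible pointwise error for $C^4$ signals has order exactly $(\log n)/n$.

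The constant comes from circle packing. Its exact value in the lower bound uses a recent preprint proving that the planar Cohn–Elkies bound is sharp; published results give it to within $0.01\%$. We also obtain the critical widths on $S^8$ and $S^{24}$. The lower bounds concern the operator on the whole sphere, not its restriction to the vertices.

## 1 Introduction and general background

### 1.1 Introduction

Graph convolutional networks such as DeepSphere [15, 9] process spherical data by applying polynomials of a graph Laplacian. Such filters are cheap, but they commute with rotations only approximately. Their justification is that the Heat Kernel Graph Laplacian (HKGL) converges to the Laplace–Beltrami operator, which does commute with rotations. A rotation can move a sample anywhere, so this convergence is required at all points of the sphere.

Belkin and Niyogi [1] proved pointwise convergence for random samples, and Singer [16] sharpened the rate. Milani [12, Theorem 3.2] treated deterministic equal area samplings with widths $n^\beta$, $-1/5<\beta<0$. Defferrard et al. [9] extended his theorem to larger patches and deduced asymptotic equivariance. Burago, Ivanov and Kurylev [5] studied the different question of spectral convergence on deterministic nets.

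These pointwise results are sufficient conditions, and in each of them the kernel covers a number of samples that grows like a power of $n$. We show that a logarithmic number is enough on well chosen samplings and is necessary on all samplings, and we find the leading constant. To our knowledge, no lower bound on the width for pointwise convergence that is valid for every sampling was known.

The mechanism is as follows. Applied to the coordinate functions, the HKGL returns the gradient of the degree function of the graph. Convergence therefore forces the degree function to be very flat. We show that the local Fourier transform of the sampling must then nearly vanish on a large ball, apart from its peak at the origin. The radius of such a ball is limited by the linear programming bound for sphere packing.

This last step uses the bound of Cohn and Elkies [7] with space and frequency exchanged, and that idea is not ours. Cohen, Cohn and Viazovska [6] use it for stationary point processes in $\mathbb R^m$ with an exact spectral gap (see also Björklund [2]). It is also close to the Cassels–Montgomery inequality [13]. Our task is to extract an approximate gap, with no loss in its radius, from convergence on an arbitrary set of positive measure. We must also attain the resulting bound at every point of a curved space.

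The rest of Section 1 collects the results that we quote. Section 2 defines the HKGL and recalls what is known about it. Section 3 states and proves the new theorems, and Section 4 compares them with earlier ones.

### 1.2 Lattices and linear programming bounds

**Hermite's constant.** We write $\hat g(\xi)=\int g(x)e^{-2\pi\mathrm i x\cdot\xi}dx$. Let $\gamma_m$ be the largest possible squared length of a shortest nonzero vector in a lattice of covolume one in $\mathbb R^m$. One has $\gamma_2=2/\sqrt3$, $\gamma_8=2$ and $\gamma_{24}=4$.

**The Cohn–Elkies radius.** Let $r_m$ be the infimum of the numbers $r>0$ for which some real radial Schwartz function $g$ on $\mathbb R^m$ satisfies
$$g(0)=\hat g(0)=1,\qquad \hat g\ge0,\qquad g(x)\le0\ \text{ for }|x|\ge r. \tag{1}$$
Fourier inversion shows that such a function satisfies $g\le1$. By [7, Theorem 3.2], sphere packings have center density at most $(r_m/2)^m$, so $r_m^2\ge\gamma_m$.

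**Theorem 1.1** ([14, 18, 8]). *For $m=2,8,24$ one has $r_m^2=\gamma_m$.*

The case $m=2$ is a recent computer-assisted result, available as a preprint [14]. The published computation in [7, Table 3] already gives $r_2^2<1.0001\,\gamma_2$.

### 1.3 Two classical inequalities

**Remez's inequality** [4, Section 5.1]. If $P$ is a real polynomial of degree at most $k$ and $N\subset[0,1]$ has measure $|N|<1$, then
$$\max_{[0,1]}|P|\le\left(\frac{1+\sqrt{|N|}}{1-\sqrt{|N|}}\right)^{k}\sup_{[0,1]\setminus N}|P|. \tag{2}$$

**The three lines theorem.** Let $G$ be entire and bounded on the strip $0\le\operatorname{Im}\zeta\le v_0$. If $|G|\le M_0$ on the lower edge and $|G|\le M_1$ on the upper edge, then $|G(u+\mathrm iv)|\le M_0^{1-v/v_0}M_1^{v/v_0}$ in the strip.

## 2 The Heat Kernel Graph Laplacian

### 2.1 Samplings and operators

We work on the unit sphere $S^m\subset\mathbb R^{m+1}$, $m\ge2$. Distances are Euclidean unless stated otherwise, and $\Delta=-\operatorname{div}\operatorname{grad}$ is the nonnegative Laplace–Beltrami operator. When convenient, a $C^k$ function on $S^m$ is extended to $\mathbb R^{m+1}$ with comparable norm. We set
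$$h=\left(\frac{|S^m|}{n}\right)^{1/m},\qquad \tau_n=\frac{h^2\log(1/h)}{4\pi^2}.$$
On $S^2$ we have $h^2=4\pi/n$, and hence $\tau_n/\gamma_2\sim t_n^*$.

**Definition 2.1.** A *sampling* is a list of $n$ points $x_1,\dots,x_n\in S^m$. It is *equal area* if $S^m$ has a partition into measurable patches $\sigma_j\ni x_j$ of measure $h^m$. We then write $d^{(n)}$ for the largest diameter of a patch. A sequence of equal area samplings is *regular* if $d^{(n)}\le Ch$.

**Definition 2.2.** Let $K_t(x,y)=(4\pi t)^{-m/2}e^{-|x-y|^2/4t}$ and $w_j(y)=h^mK_t(x_j,y)$. The rescaled HKGL operator and its continuous counterpart are
$$\mathcal L_n^tf(y)=\frac1t\sum_{j=1}^n w_j(y)\big(f(y)-f(x_j)\big),\qquad \mathcal L^tf(y)=\frac1t\int_{S^m}K_t(x,y)\big(f(y)-f(x)\big)\,dx.$$
The *degree function* is $\rho(y)=\sum_jw_j(y)$.

On $S^2$, $\mathcal L_n^t$ is the operator $\frac{|S^2|}{4\pi t^2}L_n^t$ of [12, 9]. Since the weights are positive,
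$$|f|\le Q\text{ on }S^m\ \text{ and }\ Q(y)=0\quad\Longrightarrow\quad|\mathcal L_n^tf(y)|\le|\mathcal L_n^tQ(y)|. \tag{3}$$
We will apply this with $Q_y(x)=|x-y|^2=2-2x\cdot y$ and its square. They satisfy $\Delta Q_y(y)=-2m$ and $\Delta (Q_y^2)(y)=0$.

### 2.2 Convergence on equal area samplings

**Theorem 2.1** (Milani [12, Theorem 3.2 and its proof]). *For a regular sequence of samplings of $S^2$, a smooth $f$, a point $y\in S^2$ and $t_n=n^\beta$ with $-1/5<\beta<0$, one has $\mathcal L_n^{t_n}f(y)\to\Delta f(y)$.*

The statement in [12] mentions Lipschitz functions, but its proof uses the limit $\mathcal L^tf\to\Delta f$ for smooth $f$. That proof bounds the sampling error by $Cn^{-1/2}t^{-5/2}$. For large widths we will use the following small refinement of the same argument.

**Proposition 1.** *For $0<t\le1$ one has $\|\mathcal L^tf-\Delta f\|_\infty\le Ct\|f\|_{C^4}$. If the sampling is equal area and $d^{(n)}\le\sqrt t$, then also*
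$$\|\mathcal L_n^tf-\mathcal L^tf\|_\infty\le C\,\frac{d^{(n)}}{t}\,\|f\|_{C^1}.$$

*Proof.* The mean of $f$ over $\{x\in S^m:|x-y|=r\}$ is $f(y)-\frac{r^2}{2m}\Delta f(y)+O(r^4\|f\|_{C^4})$. The radial volume element is $|S^{m-1}|r^{m-1}(1-r^2/4)^{(m-2)/2}dr$. Hence $\int K_t\,r^2\,dx=2mt+O(t^2)$ and $\int K_t\,r^4\,dx=O(t^2)$, which gives the first bound.

For the second, let $\|f\|_{C^1}\le1$ and $\varphi(x)=e^{-|x-y|^2/4t}(f(y)-f(x))$. Since $|f(y)-f(x)|\le C|x-y|$, we have $|\nabla\varphi(x)|\le Ce^{-|x-y|^2/8t}$ on $\mathbb R^{m+1}$. If $x\in\sigma_j$, every $x'$ on the segment $[x,x_j]$ satisfies $|x'-y|^2\ge\frac12|x-y|^2-t$. Therefore
$$|\varphi(x)-\varphi(x_j)|\le Cd^{(n)}e^{-|x-y|^2/16t}.$$
The right side has integral at most $Cd^{(n)}t^{m/2}$ over $S^m$. Dividing by $t(4\pi t)^{m/2}$ gives the claim. ∎

## 3 The critical kernel width

### 3.1 Pointwise convergence over all samplings

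Our main result is the following. Recall that $t_n^*=\frac{\sqrt3}{4\pi}\frac{\log n}{n}$.

**Theorem 3.1.** *On $S^2$ the following hold.*

*(a) For every $\kappa>1$ there is a regular sequence of samplings, one for each $n$, such that*
$$\mathcal L_n^{t_n}f(y)\to\Delta f(y)$$
*for all $f\in C^2(S^2)$, all $y\in S^2$ and all $t_n\to0$ with $t_n\ge\kappa t_n^*$ for large $n$. In particular, every $t_n=n^\beta$ with $-1<\beta<0$ is allowed.*

*(b) Suppose that $\liminf t_n/t_n^*<1$. Then for every sequence of samplings, equal area or not, and almost every $y$, this convergence fails for one of the three coordinate functions.*

*(c) For every $\kappa>3$ there is a regular sequence of samplings for which $t_n=\kappa t_n^*$ gives*
$$\mathcal L_n^{t_n}f(y)-\Delta f(y)=O\!\left(\frac{\log n}{n}\right)$$
*for all $f\in C^4(S^2)$ and all $y$. No choice of samplings and widths makes this error $o((\log n)/n)$ for all polynomials of degree at most two and all $y$ in a set of positive area.*

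Only the constant in (b) depends on [14]. Using [7] instead, (b) holds when $\liminf t_n/t_n^*<0.9999$.

We deduce Theorem 3.1 from two results that hold in every dimension $m\ge2$ and do not use Theorem 1.1.

**Theorem 3.2.** *Let $0<a<\gamma_m$. There are a regular sequence of samplings of $S^m$ and a constant $C=C(m,a)$ with the following property. For every $y\in S^m$ there is $n_0(y)$ such that*
$$|\mathcal L_n^tf(y)-\Delta f(y)|\le C\|f\|_{C^4}\left(t+t^{-1/2}e^{-4\pi^2at/h^2}\right) \tag{4}$$
*for all $n\ge n_0(y)$, all $t\in[h^2,1]$ and all $f\in C^4(S^m)$.*

**Theorem 3.3.** *Take any sequence of samplings of $S^m$, any widths $t_n>0$ and any $b\ge0$. Suppose that*
$$\mathcal L_n^{t_n}f(y)-\Delta f(y)=o(h^b)$$
*for the $m+1$ coordinate functions $f$ and all $y$ in a set of positive measure. Then*
$$\liminf_{n\to\infty}\frac{t_n}{\tau_n}\ge\frac{1+b}{r_m^2}.$$

The last term in the parentheses of (4) is at most $h^{at/\tau_n-1}$, so the two theorems match whenever $r_m^2=\gamma_m$. Thus, for $m=2,8,24$ and $0\le b<2$, the critical width for an error $o(h^b)$ is $(1+b)\tau_n/\gamma_m$.

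### 3.2 Proof of the convergence above the critical width

We cut the sphere into small grains and place a slightly distorted lattice in each. The lattice structure breaks down along the grain boundaries. We therefore let the boundaries move with $n$, so that every fixed point is eventually far from them on the scale of the kernel.

**Charts.** Fix $\delta\in(0,1/4)$ with $a<\gamma_m/(1+\delta)^2$. Let $\Lambda\subset\mathbb R^m$ be a lattice of covolume one whose dual $\Lambda^*$ has minimal squared length $\gamma_m$. For $m=2$ it is hexagonal.

For $p\in S^m$, let $\Phi_p$ be Lambert's azimuthal chart. It sends $v\in T_pS^m\cong\mathbb R^m$ to the point at geodesic distance $\theta$ from $p$ in the direction of $v$, where $m\int_0^\theta\sin^{m-1}s\,ds=|v|^m$. This map preserves measure, is smooth near $0$, and has an isometric differential at $0$.

Fix $\eta>0$ so small that $\Phi_p$ is smooth and $\|D\Phi_p(v)-D\Phi_p(0)\|\le\delta$ on $B=\{|v|\le4\eta\}$. Then $\Phi_p$ changes distances in $B$ by a factor between $1-\delta$ and $1+\delta$. Its image is a cap containing every point of $S^m$ within $3\eta$ of $p$.

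**Grains.** Fix $0<\eta'<\eta/\sqrt{m+1}$ with $1/\eta'\notin\mathbb Z$, and put $s_n=h^{1/5}$. Cut $\mathbb R^{m+1}$ into open cubes along the hyperplanes on which some coordinate lies in $s_n+\eta'\mathbb Z$. Let $\Gamma_n$ be the intersection of $S^m$ with the union of these hyperplanes. A *grain* is a nonempty intersection of $S^m$ with one of the cubes, so its diameter is less than $\eta$. In each grain $U$ choose a point $p$ and write $\Phi_U=\Phi_p$.

For every fixed $y\in S^m$,
$$\operatorname{dist}(y,\Gamma_n)\ge s_n\quad\text{for all large }n. \tag{5}$$
Indeed, a coordinate of $y$ that belongs to $\eta'\mathbb Z$ is eventually at distance exactly $s_n$ from $s_n+\eta'\mathbb Z$. For any other coordinate this distance has a positive limit.

Moreover, $\Gamma_n$ is connected for large $n$. The levels in $s_n+\eta'\mathbb Z$ stay away from $\pm1$. So each nonempty slice is a connected $(m-1)$-sphere, and it meets the slice at level $s_n$ of every other coordinate.

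**Proposition 2.** *There are a regular sequence of samplings and a constant $C_0$ with the following property. For large $n$ and every grain $U$, the samples in $\{x\in U:\operatorname{dist}(x,\Gamma_n)>C_0h\}$ are exactly the points of $\Phi_U(h\Lambda\cap B)$ in that set.*

*Proof.* For finitely many $n$ we may use any equal area sampling, so let $n$ be large. Let $\Pi$ be a half-open fundamental parallelepiped of $\Lambda$ centered at $0$, with diameter $D$. Choose a constant $M$ such that caps of radius $Mh$ have measure at least $h^m$.

For each grain $U$, consider the $v\in h\Lambda\cap B$ such that
$$\Phi_U(v)\in U,\qquad \operatorname{dist}(\Phi_U(v),\Gamma_n)>(M+2D)h.$$
For each such $v$, take the sample $\Phi_U(v)$ with the patch $\Phi_U(v+h\Pi)$. This patch is connected, has measure $h^m$, and has diameter at most $2Dh$. It misses $\Gamma_n$ and hence lies in $U$. The patches are therefore disjoint.

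The uncovered set $Y$ has measure an integer multiple of $h^m$, and
$$\{\operatorname{dist}(\cdot,\Gamma_n)\le Mh\}\subset Y\subset\{\operatorname{dist}(\cdot,\Gamma_n)\le(M+4D)h\}.$$
We divide $Y$ by a spanning tree argument of the kind used by Gigante and Leopardi [10].

Let $Z$ be a maximal $2Mh$-separated subset of $\Gamma_n$. Partition $Y$ into cells $Y_z$, $z\in Z$, by assigning each point to a nearest $z$. Each cell has diameter $O(h)$ and contains the open cap of radius $Mh$ about $z$, so it has measure at least $h^m$. Since $\Gamma_n$ is connected, so is the graph on $Z$ that joins points at distance at most $4Mh$.

Choose a rooted spanning tree of this graph and process it from the leaves to the root. At a vertex $z$, the union of $Y_z$ and the sets received from its children has measure $kh^m+u$, with $k\ge1$ an integer and $0\le u<h^m$. Pass a subset of $Y_z$ of measure $u$ to the parent, and cut the rest into $k$ patches of measure $h^m$. At the root, $u=0$.

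Each new patch lies in the union of one cell and the cells of its children, so its diameter is $O(h)$. Put one sample in each, and take $C_0=M+4D$. ∎

Inside a grain we use Poisson summation, as in the analysis of saturation errors by Maz'ya and Schmidt [11].

*Proof of Theorem 3.2.* Use the samplings of Proposition 2, and let $\|f\|_{C^4}\le1$. If $t\ge\sqrt h$ and $n$ is large, Proposition 1 bounds the error by $C(t+h/t)\le2Ct$. So assume $h^2\le t\le\sqrt h$, and put $\varepsilon=\sqrt t$ and $\lambda=\varepsilon/h\ge1$.

*Step 1: localization.* By (5), for large $n$ the cap of radius $s_n/2$ about $y$ lies in one grain $U$. The samples in this cap are exactly its points of the form $\Phi(v)$, $v\in h\Lambda\cap B$, where $\Phi=\Phi_U$. Outside the cap,
$$e^{-|x-y|^2/4t}\le\exp(-h^{-1/10}/16),$$
which is smaller than every power of $h$.

Write $y=\Phi(v_0)$, so that $|v_0|<2\eta$. For $|z|\le\eta/\varepsilon$ define
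$$H(z)=(4\pi)^{-m/2}\,e^{-|\Phi(v_0+\varepsilon z)-y|^2/4\varepsilon^2}\,\big(f(y)-f(\Phi(v_0+\varepsilon z))\big),$$
and set $H(z)=0$ otherwise. Let $\Lambda'=(h\Lambda-v_0)/\varepsilon$, a translate of $\Lambda/\lambda$. Since $\Phi$ preserves measure,
$$\mathcal L_n^tf(y)-\mathcal L^tf(y)=\varepsilon^{-2}\Big(\lambda^{-m}\sum_{z\in\Lambda'}H(z)-\int_{\mathbb R^m}H\Big)+O(h^2). \tag{6}$$

*Step 2: expansion.* We have $\Phi(v_0+\varepsilon z)-y=\varepsilon J(\varepsilon z)z$, where $J(u)=\int_0^1D\Phi(v_0+su)\,ds$. The matrix $J(u)$ is smooth in $u$, and its singular values lie in $[1-\delta,1+\delta]$.

For fixed $z$, the formula for $H$ is therefore a $C^4$ function of $\varepsilon$ that vanishes at $\varepsilon=0$. As long as $\varepsilon|z|\le\eta$, its first four derivatives in $\varepsilon$ are bounded by a fixed polynomial in $|z|$ times $e^{-9|z|^2/64}$. Taylor's formula gives
$$H(z)=\sum_{k=1}^3\varepsilon^kH_k(z)+O\big(\varepsilon^4e^{-|z|^2/8}\big),\qquad H_k(z)=P_k(z)\,e^{-|J(0)z|^2/4}, \tag{7}$$
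where the polynomials $P_k$ have bounded degrees and coefficients. Formula (7) also holds for $|z|>\eta/\varepsilon$, because there $\varepsilon\le\varepsilon^4(|z|/\eta)^3$.

Since $\lambda\ge1$, we have $\lambda^{-m}\sum_{z\in\Lambda'}e^{-|z|^2/8}\le C$. So the remainder in (7) contributes $O(\varepsilon^2)$ to (6).

*Step 3: Poisson summation.* The transform $\hat H_k(\xi)$ is a polynomial with bounded degree and coefficients, multiplied by
$$\exp\big(-4\pi^2\,\xi\cdot(J(0)^{\mathsf T}J(0))^{-1}\xi\big)\le\exp\big(-4\pi^2|\xi|^2/(1+\delta)^2\big).$$
By the choice of $\delta$, this gives $|\hat H_k(\xi)|\le Ce^{-4\pi^2a|\xi|^2/\gamma_m}$. Using $\lambda\ge1$ once more,
$$\Big|\lambda^{-m}\sum_{z\in\Lambda'}H_k(z)-\int H_k\Big|\le\sum_{\xi\in\Lambda^*\setminus\{0\}}|\hat H_k(\lambda\xi)|\le Ce^{-4\pi^2a\lambda^2}.$$
Thus (6) is $O(\varepsilon^2+\varepsilon^{-1}e^{-4\pi^2a\lambda^2})$. The first bound of Proposition 1 now gives (4). ∎

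### 3.3 Proof of the lower bound for an arbitrary sampling

In this section $n$ runs through any infinite set of integers and $t=t_n\to0$. We write
$$\varepsilon=\sqrt t,\qquad\lambda=\varepsilon/h,\qquad\ell=\log(1/\varepsilon),\qquad R=\varepsilon\sqrt\ell,\qquad\alpha=1+b.$$

**The degree function.** Applying the HKGL to the coordinate functions gives the vector
$$V(y)=\frac1t\sum_jw_j(y)(y-x_j),$$
while applying $\Delta$ to them gives $my$. Our standing assumption is
$$V(y)-my=o(\varepsilon^b)\quad\text{for all }y\text{ in a set of positive measure.} \tag{8}$$
On the sphere, the weights and the spherical gradient of $\rho$ are
$$w_j(y)=h^m(4\pi t)^{-m/2}e^{(x_j\cdot y-1)/2t},\qquad\nabla\rho(y)=\frac1{2t}\sum_jw_j(y)\big(x_j-(x_j\cdot y)y\big). \tag{9}$$
So the tangential part of $V$ is $-2\nabla\rho$.

By Egorov's theorem, (8) holds uniformly on a compact set $E$ of positive measure. Fix a Lebesgue density point $p\in E$. Then
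$$|\nabla\rho|\le\varepsilon^b\ \text{ on }E\text{ for large }n,\qquad V(p)\cdot p\to m. \tag{10}$$

**Complex great circles.** The formulas (9), with the bilinear dot product, extend $w_j$, $\rho$ and $\nabla\rho$ to entire functions on $\mathbb C^{m+1}$. For $y\in S^m$ and a unit vector $e\perp y$, set
$$\Theta(\zeta)=\Theta_{y,e}(\zeta)=y\cos(R\zeta)+e\sin(R\zeta).$$
The real part of $\Theta(u+\mathrm iv)$ is $\Theta(u)\cosh(Rv)$, and $x_j\cdot\Theta(u)\le1$. For $v$ in a fixed bounded interval we also have $(\cosh(Rv)-1)/2t=\ell v^2/4+o(1)$. Hence, for such $v$, all real $u$ and large $n$,
$$\sum_j|w_j(\Theta(u+\mathrm iv))|\le2\varepsilon^{-v^2/4}\rho(\Theta(u)),\qquad\rho(\Theta(u))\le C\varepsilon^{-m}. \tag{11}$$
The second bound uses only $nh^m=|S^m|$.

We first pass from the set $E$ to a whole cap, with an arbitrarily small loss in the exponent.

**Proposition 3.** *Assume (8), and fix $A>0$ and $\delta>0$. For large $n$, every $y$ within geodesic distance $AR$ of $p$ satisfies $|\rho(y)-\rho(p)|\le\varepsilon^{\alpha-\delta}$.*

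*Proof.* All estimates below are uniform in $y$. Since $p$ is a density point, the part of the geodesic ball of radius $R$ about $y$ that lies outside $E$ has measure $o(R^m)$. By polar coordinates at $y$, there is a direction $e$ for which
$$N=\{u\in[0,1]:\Theta_{y,e}(u)\notin E\}$$
satisfies $\int_Nu^{m-1}du=o(1)$. This integral is at least $|N|^m/m$, so $|N|=o(1)$.

Let $\Psi(\zeta)$ be a Cartesian component of $\nabla\rho(\Theta_{y,e}(\zeta))$. It is entire and real on the real axis. By (9) and (11), $|\Psi|\le\varepsilon^{-m-5}$ on $|\zeta|\le3$ for large $n$.

Let $P$ be the Taylor polynomial of $\Psi$ at $0$ of degree $k=\lceil(m+5+b)\ell\rceil$. Cauchy's estimates give
$$|\Psi-P|\le\varepsilon^{-m-5}3^{-k}\le\varepsilon^b\quad\text{on }[0,1].$$
By (10), $|P|\le2\varepsilon^b$ on $[0,1]\setminus N$. The factor in (2) is $e^{o(k)}=\varepsilon^{-o(1)}$, so $|\Psi(0)|=|P(0)|\le\varepsilon^{b-o(1)}$.

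Thus $|\nabla\rho|\le\varepsilon^{b-o(1)}$ on the whole cap. It remains to integrate along the geodesic from $p$ to $y$, whose length is at most $AR=\varepsilon^{1-o(1)}$. ∎

Next we carry this flatness into the complex domain.

**Proposition 4.** *Assume (8). Let $0<\omega_0<\sqrt\alpha$ and $c_0=\frac12(\sqrt\alpha-\omega_0)^2$. For large $n$ and every unit vector $e\perp p$, the function $F_e(\zeta)=\rho(\Theta_{p,e}(\zeta))-\rho(p)$ satisfies*
$$|F_e(u+\mathrm iv)|\le(1+\rho(p))\,\varepsilon^{c_0-v^2/4}\qquad(|u|\le1,\ |v|\le2\omega_0).$$

*Proof.* Choose $\delta>0$ with $5\alpha\delta<c_0$, and then $A$ with $\delta A^2\ge m+\alpha$. Consider
$$G(\zeta)=\frac{F_e(\zeta)\,e^{-\delta\ell\zeta^2}}{1+\rho(p)},\qquad\text{where }\ |e^{-\delta\ell(u+\mathrm iv)^2}|=\varepsilon^{\delta(u^2-v^2)}.$$
This function is entire, and it is bounded on the strip $0\le v\le2\sqrt\alpha$.

Use Proposition 3 for $|u|\le A$, and the bound $\rho\le C\varepsilon^{-m}$ for $|u|>A$. For all real $u$ this gives
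$$|G(u)|\le C\varepsilon^{\alpha-\delta},\qquad\varepsilon^{\delta u^2}\rho(\Theta_{p,e}(u))\le C(1+\rho(p)).$$
The second inequality and (11) give $|G|\le C\varepsilon^{-\alpha-4\alpha\delta}$ on the line $v=2\sqrt\alpha$. By the three lines theorem,
$$|G(u+\mathrm iv)|\le C\varepsilon^{\alpha-\sqrt\alpha\,v-4\alpha\delta}\qquad(0\le v\le2\sqrt\alpha).$$
For $|u|\le1$ it follows that
$$|F_e(u+\mathrm iv)|\le C(1+\rho(p))\,\varepsilon^{\alpha-\sqrt\alpha\,v-5\alpha\delta}.$$
If $0\le v\le2\omega_0$, then
$$\alpha-\sqrt\alpha\,v=(\sqrt\alpha-v/2)^2-v^2/4\ge2c_0-v^2/4.$$
Since $5\alpha\delta<c_0$, the claim follows for these $v$. Complex conjugation gives it for negative $v$. ∎

The values of $\rho$ at these complex points encode a local Fourier transform of the sampling. To make this precise, put
$$w_j=w_j(p),\qquad z_j=\frac{x_j-(x_j\cdot p)p}{\varepsilon}\in T_pS^m\cong\mathbb R^m,\qquad\phi(\omega)=\sum_jw_je^{\mathrm i\omega\cdot z_j}.$$

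**Proposition 5.** *Assume (8). Let $0<\omega_0<\sqrt\alpha$ and $\Omega=\omega_0\sqrt\ell$. Then*
$$\frac1{(2\pi)^m}\int_{|\omega|\le\Omega}|\phi(\omega)|^2d\omega\to(8\pi)^{-m/2},\qquad\lambda^m\sum_jw_j^2\to(8\pi)^{-m/2}.$$

*Proof.* Let $q_j=(1-x_j\cdot p)/t\in[0,2/t]$. Then
$$\lambda^mw_j=(4\pi)^{-m/2}e^{-q_j/2},\qquad|z_j|^2=2q_j-tq_j^2. \tag{12}$$

*Step 1: moments.* We claim that
$$\sum_jw_jq_j\to m,\qquad t\sum_jw_jq_j^2\to0. \tag{13}$$
The first sum equals $V(p)\cdot p$, so (10) applies. In the second, the terms with $q_j\le1/\varepsilon$ contribute at most $\varepsilon\sum_jw_jq_j$. The other terms contribute at most $C\varepsilon^{-m-2}e^{-1/(2\varepsilon)}$.

*Step 2: the degree at $p$.* On the disc $|\zeta|\le\ell^{-1/2}$, Proposition 4 gives $|F_e|\le2(1+\rho(p))\varepsilon^{c_0}$. Cauchy's estimate then gives $|F_e''(0)|\le4\ell(1+\rho(p))\varepsilon^{c_0}$. The sum of $F_e''(0)$ over an orthonormal basis of $T_pS^m$ is $-t\ell\,\Delta\rho(p)$. Hence
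$$t\,\Delta\rho(p)=o(1+\rho(p)).$$
On the other hand, for a function $\psi$ of $s=x_j\cdot y$ one has $-\Delta\psi=(1-s^2)\psi''-ms\psi'$. Applying this to (9),
$$-2t\,\Delta\rho(p)=(1+mt)\sum_jw_jq_j-\frac t2\sum_jw_jq_j^2-m\rho(p).$$
Together with (13), these two relations give $\rho(p)\to1$.

*Step 3: the transform.* Let $\omega=|\omega|e$ with $|\omega|\le\Omega$. Define $v\ge0$ by $\sinh(Rv)=2\varepsilon|\omega|$, so that $v\le2\omega_0$. The number $\chi=\cosh(Rv)-1=\sqrt{1+4t|\omega|^2}-1$ satisfies
$$\chi/2t=|\omega|^2+O(t\ell^2),\qquad\chi/2t\ge\ell v^2/4.$$
Substituting $\Theta_{p,e}(\mathrm iv)=(1+\chi)p+2\mathrm i\varepsilon\omega$ into (9) gives
$$e^{-\chi/2t}\rho(\Theta_{p,e}(\mathrm iv))=\sum_jw_je^{-\chi q_j/2}e^{\mathrm i\omega\cdot z_j}.$$
The right side differs from $\phi(\omega)$ by at most $\frac\chi2\sum_jw_jq_j=O(t\ell)$. By Proposition 4 and Step 2, the left side is $e^{-\chi/2t}\rho(p)+O(\varepsilon^{c_0})$. With $c_1=\min(c_0,1)$ we conclude that
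$$\phi(\omega)=\rho(p)e^{-|\omega|^2}+O(\varepsilon^{c_1})\quad\text{uniformly for }|\omega|\le\Omega. \tag{14}$$

*Step 4: the limits.* The ball $|\omega|\le\Omega$ has volume $O(\ell^{m/2})$, and $(2\pi)^{-m}\int e^{-2|\omega|^2}d\omega=(8\pi)^{-m/2}$. So (14) gives the first limit.

By (14) and Lévy's continuity theorem, the measures $\sum_jw_j\delta_{z_j}$ converge weakly to the Gaussian measure with density $W(z)=(4\pi)^{-m/2}e^{-|z|^2/4}$. In particular,
$$\sum_jw_jW(z_j)\to\int W^2=(8\pi)^{-m/2}.$$
By (12), $|W(z_j)-\lambda^mw_j|\le tq_j^2/4$. The second limit now follows from (13). ∎

*Proof of Theorem 3.3.* Suppose that the conclusion fails, and pass to a subsequence on which $t_n\le\kappa\tau_n$ with $\kappa<\alpha/r_m^2$. Then $t_n\to0$ and $\ell\ge(1-o(1))\log(1/h)$. Consequently
$$\limsup\frac{4\pi^2\lambda^2}{\ell}\le\kappa. \tag{15}$$
If $b=0$, the hypothesis of the theorem is (8). If $b>0$, we may use the case $b=0$, which gives $h\le\varepsilon$ for large $n$. So (8) holds in both cases.

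Let $g$ satisfy (1) with radius $r$, and let $\Omega$ be as in Proposition 5. Since $g\le1$ everywhere and $g\le0$ outside the ball of radius $r$,
$$\int_{|\omega|\le\Omega}|\phi|^2\ \ge\int_{\mathbb R^m}g\Big(\frac{r\omega}\Omega\Big)|\phi(\omega)|^2d\omega=\Big(\frac\Omega r\Big)^m\sum_{j,k}w_jw_k\,\hat g\Big(\frac{\Omega(z_k-z_j)}{2\pi r}\Big).$$
Every term of the last sum is nonnegative. Keeping only those with $j=k$, we obtain
$$\frac1{(2\pi)^m}\int_{|\omega|\le\Omega}|\phi|^2\ \ge\Big(\frac\Omega{2\pi r\lambda}\Big)^m\lambda^m\sum_jw_j^2.$$
Proposition 5 now shows that $\limsup\Omega/(2\pi r\lambda)\le1$. Equivalently,
$$\liminf\frac{4\pi^2\lambda^2}{\ell}\ge\frac{\omega_0^2}{r^2}.$$
Letting $\omega_0\uparrow\sqrt\alpha$ and $r\downarrow r_m$ contradicts (15). ∎

### 3.4 Proof of the main theorem

*Proof of Theorem 3.1.* Recall that $t_n^*\sim\tau_n/\gamma_2$.

(a) Choose $a<\gamma_2$ with $a\kappa>\gamma_2$, and take the samplings of Theorem 3.2. Then $h^{at_n/\tau_n-1}\to0$, so (4) gives convergence for all $f\in C^4$.

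Now let $f\in C^2$, and let $P$ be its quadratic Taylor polynomial at $y$, so that $\Delta P(y)=\Delta f(y)$. For each $\delta>0$ there is $C_\delta$ such that $|f-P|\le\delta Q_y+C_\delta Q_y^2$ on $S^2$. By (3) and the smooth case,
$$\limsup|\mathcal L_n^{t_n}(f-P)(y)|\le4\delta.$$
Since $\delta$ is arbitrary, convergence holds for $f$.

(b) This is Theorem 3.3 with $b=0$, combined with $r_2^2=\gamma_2$.

(c) For the upper bound, choose $a<\gamma_2$ with $a\kappa>3\gamma_2$. The right side of (4) is then $O(t_n+h^2)=O((\log n)/n)$.

For the lower bound, suppose that the error is $o(\tau_n)$ on a set $E$ of positive area, for all polynomials of degree at most two. By Theorem 3.3, $t_n\ge c\tau_n$ for large $n$, so the error is $o(t_n)$. The Cauchy–Schwarz inequality gives
$$t_n\,\big(\mathcal L_n^{t_n}Q_y(y)\big)^2\le\rho(y)\,\big|\mathcal L_n^{t_n}(Q_y^2)(y)\big|.$$
For $y\in E$ the left side is $(16+o(1))t_n$, and the last factor on the right is $o(t_n)$. Hence $\rho(y)\to\infty$ on $E$. But $\int_{S^2}\rho=4\pi(1-e^{-1/t_n})\le4\pi$, which contradicts Fatou's lemma. ∎

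**Remark.** Every sampling covered by Theorem 2.1 can be turned into one of ours by moving each point by $O(n^{-1/2})$. Indeed, let $(\sigma_j)$ and $(\sigma_k')$ be the two equal area partitions. The matrix $|\sigma_j\cap\sigma_k'|/h^2$ is doubly stochastic, so Birkhoff's theorem gives a bijection under which matched patches intersect.

### 3.5 Sparsity, equivariance and uniform convergence

**The number of neighbors.** Milani [12, Section 3.3.4] makes the graph sparse by discarding small weights. In the setting of Theorem 3.1(c), discard the terms with $e^{-|x_j-y|^2/4t}<h^6$. This changes $\mathcal L_n^tf(y)$ by $O(t^{-2}h^6)=O(h^2)$, so the rate is preserved. The remaining samples lie within $O(h\log n)$ of $y$, and by regularity there are $O(\log^2n)$ of them. The graph thus has $O(n\log^2n)$ edges.

**Equivariance.** The operator $\Delta$ commutes with rotations. In the same setting, for every $f\in C^4$, every rotation $O$ and every $y$, we therefore have
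$$\big|\mathcal L_n^{t_n}(f\circ O)(y)-(\mathcal L_n^{t_n}f)(Oy)\big|\le C\|f\|_{C^4}\frac{\log n}{n}\quad\text{for large }n.$$
For these samplings, this gives a rate in [9, Theorem 3.2].

**Uniform convergence.** The index $n_0(y)$ in Theorem 3.2 depends on $y$. If the sharp constant is given up, spherical designs provide the same order uniformly.

**Proposition 6.** *There are samplings of $S^m$ and a constant $\kappa$ such that, for $t=\kappa\tau_n$ and large $n$, all $f\in C^4$ satisfy $\|\mathcal L_n^tf-\Delta f\|_\infty\le C\tau_n\|f\|_{C^4}$.*

*Proof.* By [3], for large $n$ there is an $n$-point sampling whose equal weight average integrates exactly all polynomials of degree at most $k+3$, where $k\asymp1/h$.

Put $s=kt$, which tends to $0$. On the ellipse with foci $\pm1$ and semiaxis sum $e^s$, the function $u\mapsto e^{(u-1)/2t}$ is bounded by $e^{s^2/2t}$. By Bernstein's estimate [17, Theorem 8.2], a polynomial of degree $k$ approximates it on $[-1,1]$ to within $2s^{-1}e^{-k^2t/2}$. For large $\kappa$ this is at most $h^{m+4}$.

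Exactness of the average then gives $\|\mathcal L_n^tP-\mathcal L^tP\|_\infty\le Ch^2\|P\|_\infty$ for all polynomials $P$ of degree at most three. By Proposition 1, the claim holds for these polynomials.

For general $f$, let $P$ be its cubic Taylor polynomial at $y$. Then $\Delta P(y)=\Delta f(y)$ and $|f-P|\le C\|f\|_{C^4}Q_y^2$. Since $Q_y^2$ has degree two, (3) completes the proof. ∎

## 4 Conclusions

### 4.1 Comparison of the convergence results

The table collects the pointwise results on $S^2$ for smooth signals. The rate in the first row comes from balancing the bound $n^{-1/2}t^{-5/2}$ of [12] against the bias $O(t)$.

| Sampling | Widths $t_n\to0$ giving convergence | Error at the best width |
|---|---|---|
| Any regular sequence [12] | $n^\beta$, $-1/5<\beta<0$ | $O(n^{-1/7})$ |
| Uniform random, in probability [16] | $t_n\gg n^{-1/2}$ | $O(n^{-1/4})$ |
| Regular sequences of Section 3.2 | $t_n\ge\kappa t_n^*$, for any given $\kappa>1$ | $O((\log n)/n)$ |
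| Every sequence (lower bounds) | only if $\liminf t_n/t_n^*\ge1$ | never $o((\log n)/n)$ |

### 4.2 Final considerations and future work

Like Theorem 2.1, our results concern the HKGL at fixed points of the sphere. They do not address spectral convergence, and the lower bound does not apply to the Laplacian matrix alone. Indeed, if $y$ is itself a sample at distance at least $s_n$ from $\Gamma_n$, then $\Lambda'$ is symmetric and $H_1$ is odd, so the factor $t^{-1/2}$ disappears from (4). The upper bounds use samplings built for the purpose, and we do not claim them for HEALPix.

Three questions remain open. The first is what happens when $t_n/t_n^*\to1$. The second is the critical constant for uniform convergence, for which Theorem 3.3 and Proposition 6 fix only the order. The third is the constant in dimensions other than $2$, $8$ and $24$, where we have placed the critical width between $\tau_n/r_m^2$ and $\tau_n/\gamma_m$.
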